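\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\proj}{Pr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\demo}{\hfill$\triangle$}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{An Exponential Worst-Case Gap Between Blending and Linear Time-Invariant Control for Matched Systems with Four or More Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares multiple model reference adaptive control (MMRAC) with blending against the best linear time-invariant (LTI) controller designed from the same corner models. The plant is noise-free, its state is measured, and its constant parameters belong to a known polytope matched to a reference model. Throughout the polytope, the singular values of the input gain lie in $[1,\kappa]$. We fix the reference model, the number of corners and a bound on the state matrices, and let $\kappa$ grow. For every stable reference model with at least four independent inputs, we construct polytopes with six corners and a known unstable state matrix on which every stabilizing LTI controller has order $\Omega(\kappa)$ and, when started from rest, worst-case quadratic cost $e^{\Omega(\kappa)}$. Both rates are sharp: every polytope in the class admits an LTI controller of order $O(\kappa)$ and cost $e^{O(\kappa)}$. Blending, with a filter bandwidth of order $\kappa^2$, has order and cost bounded independently of $\kappa$, without persistence of excitation.
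\end{abstract}

\section{Introduction}

Adaptive controllers that mix or blend several fixed models were introduced to improve transients while avoiding switching~\cite{kuipers,han,narendra}. Lovi, Fidan and Nielsen~\cite{lovi} developed such a scheme for non-square plants under state feedback. Their prior information is a polytope whose corners are matched to a reference model and whose input matrices all have full column rank. They compare the scheme, in simulation, with a single model adaptive controller. We ask a question that precedes that comparison: given such a polytope, is adaptation needed at all, and what does it cost to do without it?

Classical robust control suggests that the cost should be small. Matched uncertainty can be dominated by high gain when the input gain satisfies a positivity condition~\cite{barmish}, and one LTI controller can stabilize large families of minimum-phase plants under conditions on their high-frequency gains~\cite{kwakernaak,wei,gundes}. Known advantages of other controllers arise in different settings. These include quadratic stabilization and time-varying parameters~\cite{petersen,blanchini}, gain margins of non-minimum-phase plants~\cite{kt,kpt}, and general compact sets of discrete-time plants, for which LTI stabilization may be impossible~\cite{shakouri}. The example behind the last statement has input matrices $B$ and $-B$, which the rank condition excludes. It is also known that the order of a stable compensator cannot be bounded by the order of the plant, because of right half-plane zeros~\cite{smith}.

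We determine the worst-case price of LTI control under the matching and rank conditions of~\cite{lovi}, in terms of the range $[1,\kappa]$ of the singular values of the input gain. An LTI stabilizer always exists. However, with at least four inputs, at least six corners, and a sufficiently large fixed bound on the state matrices, the least order on the worst polytope is $\Theta(\kappa)$ and the least quadratic cost is $e^{\Theta(\kappa)}$. For suitably tuned blending both stay bounded. The gap occurs already for $\dot x=x+\Lambda u$ in $\R^4$, a plant with no finite zeros. To our knowledge, no unbounded lower bound on the order and no exponential lower bound on the cost were previously available for this class.

The main contribution is the lower bound. Its proof uses the slit-plane approach to gain margins~\cite{kt}, a Schwarz lemma for eigenvalues~\cite{nokrane,bharali}, and the rank property of Loewner matrices~\cite{antoulas}. The new ingredient is a polytope that forces every multivariable controller to keep certain eigenvalues close to the slit while moving them a fixed distance. The bound for blending follows standard adaptive control arguments~\cite{ioannou}, and the general ability of noise-free adaptation to recover known-plant performance was pointed out in~\cite{feuer}. We include a proof because we need constants that are uniform in $\kappa$, and because the tracking theorem of~\cite{lovi} assumes persistence of excitation.

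Section~\ref{sec:problem} defines the class of plants and the cost. Section~\ref{sec:corners} constructs the corner models. Section~\ref{sec:lti} proves the lower and upper bounds for LTI control. Section~\ref{sec:mmrac} analyzes blending and states the comparison, and Section~\ref{sec:conclusions} lists what remains open.

\subsubsection*{Notation}
The Euclidean and spectral norms are written $\|\cdot\|$, the $\mathcal L_2$ norm of a signal $\|\cdot\|_2$, and the $\mathcal H_\infty$ norm $\|\cdot\|_\infty$. The Moore--Penrose inverse of $B$ is $B^\dagger$, and square roots are principal. The probability simplex in $\R^N$ is $\Sigma_N$. For matrices $Z_1,\dots,Z_N$ and $w\in\Sigma_N$, we put $Z(w)=\sum_i w_iZ_i$. The positive constants $c,C$ may change from line to line. They are absolute in Section~\ref{sec:corners}. Elsewhere they depend only on the data $(A_r,B_r,f,N)$ introduced below.

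\section{Problem Formulation}
\label{sec:problem}

The plant and the reference model are
\begin{align}
\dot x_p&=A_px_p+B_pu,\qquad x_p(0)=x_{p0}, \label{eq:plant}\\
\dot x_r&=A_rx_r+B_rr, \label{eq:ref}
\end{align}
with $n$ states and $m$ inputs. Here $x_p$ is measured, $A_r$ is Hurwitz, $B_r$ has rank $m$, and $r$ is bounded and piecewise continuous. The designer knows a list $\mathcal S$ of corner models $\Theta_i=[A_i\ \ B_i]$, $i=1,\dots,N$, and knows that $\Theta_p=[A_p\ \ B_p]$ equals $\Theta(w)$ for some constant $w\in\Sigma_N$.

\begin{assumption}\label{as:match}
Each corner has gains $K_i,L_i$ with $A_i+B_iK_i=A_r$ and $B_iL_i=B_r$. \demo
\end{assumption}

This is the property delivered by the corner selection in~\cite{lovi}. Since $B_r$ has rank $m$, each $L_i$ is invertible. With $\Lambda_i=L_i^{-1}$ and $F_i=-\Lambda_iK_i$, the plant becomes
\begin{equation}\label{eq:matched}
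\dot x_p=A_rx_p+B_r\big(F(w)x_p+\Lambda(w)u\big).
\end{equation}

\begin{assumption}\label{as:rank}
For every $w\in\Sigma_N$, we have $\|F(w)\|\le f$ and the singular values of $\Lambda(w)$ lie in $[1,\kappa]$. \demo
\end{assumption}

This is a quantitative form of the rank condition of~\cite{lovi}. Indeed, if every $B(w)$ has rank $m$, then Assumption~\ref{as:rank} holds for some $f$ and $\kappa$ after $u$ is rescaled by a scalar. Let $\mathfrak S(\kappa)$ be the family of lists of $N$ corners that satisfy both assumptions.

An LTI controller of order $n_c\ge0$ is a real system
\begin{equation}\label{eq:lti}
\dot\xi=A_c\xi+B_cx_p,\qquad u=C_c\xi+D_cx_p,\qquad \xi(0)=0\in\R^{n_c}.
\end{equation}
It \emph{stabilizes} $\mathcal S$ if the closed-loop matrix is Hurwitz for every $w\in\Sigma_N$. No common Lyapunov function is required. We compare controllers on the simplest tracking task, $r=0$ and $x_r=0$, through
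\begin{equation}\label{eq:cost}
J=\sup_{w\in\Sigma_N}\ \sup_{\|x_{p0}\|\le1}\big(\|x_p\|_2^2+\|u\|_2^2\big).
\end{equation}
Feedforward terms in $r$ and $x_r$ play no role in this task and are omitted from~\eqref{eq:lti}. If $w$ were known, the matching gain would achieve a cost of at most $C$, whatever the value of $\kappa$.

\section{Corner Model Construction}
\label{sec:corners}

Our input gains are skew-symmetric $4\times4$ matrices plus small multiples of the identity. These multiples keep the polytope nonsingular. They have different signs at different corners, and as a result a small common shift of the polytope cannot move it far from singularity.

\subsection{The Six Corners}

Identify $\R^4$ with the quaternions, and $\R^3$ with the span of the imaginary units $\be_1,\be_2,\be_3$. Put $\one=\be_1+\be_2+\be_3$. For $a,b\in\R^3$, let $\Omega(a,b)$ be the matrix of $v\mapsto av+vb$. We use the standard facts that $\Omega$ is a linear bijection onto the real skew-symmetric $4\times 4$ matrices, and that the singular values of $\Omega(a,b)$ are $|\,\|a\|\pm\|b\|\,|$, each occurring twice. In particular,
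\begin{equation}\label{eq:det}
\det\Omega(a,b)=(\|a\|^2-\|b\|^2)^2.
\end{equation}
Let $\varsigma_1=1$ and $\varsigma_2=\varsigma_3=-1$. For $0<\delta\le1$ and the six indices $j=(i,\pm)$, $i=1,2,3$, define
\begin{equation}\label{eq:corners}
M_j=\Omega(\one+\be_i,\ \pm3\be_i)+\delta\varsigma_iI .
\end{equation}

\begin{proposition}\label{prop:rank}
The singular values of every convex combination of the matrices~\eqref{eq:corners} lie in $[\delta/7,6]$.
\end{proposition}

\begin{proof}
Let $p_i$ be the total weight of the corners $(i,+)$ and $(i,-)$. The combination is $\Omega(a,b)+\delta(2p_1-1)I$, where $a=\one+p$ and $|b_i|\le3p_i$. Its squared singular values are
\[
(\|a\|\pm\|b\|)^2+\delta^2(2p_1-1)^2 .
\]
We have $16/3\le\|a\|^2\le6$ and $\|b\|\le3$, which gives the upper bound. The lower bound is immediate if $|2p_1-1|\ge1/7$. Otherwise,
\[
\|b\|^2\le9\big(p_1^2+(1-p_1)^2\big)=\tfrac92\big(1+(2p_1-1)^2\big)\le(15/7)^2,
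\]
while $\|a\|>16/7$. Hence $\|a\|-\|b\|>1/7$.
\end{proof}

The barycenter is $M_0=\Omega(\frac43\one,0)-\frac\delta3I$, and its singular values exceed $2$. The segment from $M_0$ to $M_j$ is
\[
M_j(\tau)=(1-\tau)M_0+\tau M_j=\Omega_j(\tau)+\delta\sigma_j(\tau)I,
\]
where
\[
\Omega_j(\tau)=\Omega\big(\tfrac43\one+\tau(\be_i-\tfrac13\one),\ \pm3\tau\be_i\big),\qquad
\sigma_j(\tau)=\tau\varsigma_i-\tfrac13(1-\tau).
\]
On this segment $\|a\|^2-\|b\|^2=(16-25\tau^2)/3$, which has a simple zero at $\tau_*=4/5$. At that point,
\begin{equation}\label{eq:crossing}
\Omega_j(\tau_*)=\tfrac{12}5\,\Omega(\alpha_i,\pm\be_i),\qquad
\alpha_i=\tfrac19(4\cdot\one+3\be_i),\qquad
\tfrac{11}{15}\le\varsigma_i\sigma_j(\tau_*)\le1 .
\end{equation}
The $\alpha_i$ are linearly independent unit vectors. Let $\mathcal E_j$ be the two-dimensional kernel of $\Omega_j(\tau_*)$, and let $[Y]_j$ denote the compression of a matrix $Y$ to $\mathcal E_j$.

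\begin{lemma}\label{lem:planes}
There is $c_0>0$ such that, for every real symmetric $4\times4$ matrix $Y$, some $j=(i,\pm)$ and some unit vector $v\in\mathcal E_j$ satisfy $\varsigma_iv^\top Yv\le-c_0\|Y\|$.
\end{lemma}

\begin{proof}
By homogeneity and compactness, it suffices to show that $Y=0$ if $\varsigma_i[Y]_j\succeq0$ for all $j$.

The map $R_i:v\mapsto\alpha_iv\be_i$ is an orthogonal involution. Multiplying $\alpha_iv\pm v\be_i=0$ on the right by $\be_i$ shows that $\mathcal E_{(i,\pm)}$ is its $\pm1$ eigenspace. The two planes are thus orthogonal complements, and
\[
\tr Y=\tr[Y]_{(i,+)}+\tr[Y]_{(i,-)},\qquad i=1,2,3.
\]
The cases $i=1$ and $i=2$ give $\tr Y\ge0$ and $\tr Y\le0$. All six semidefinite compressions therefore have zero trace and vanish. This means that $Y$ anticommutes with each $R_i$, and hence with $Q=R_1R_2R_3$.

Since $\be_3\be_2\be_1=1$, the map $Q$ is left multiplication by $\alpha_1\alpha_2\alpha_3$. Its symmetric part is $q_0I$, where $q_0=-\det[\alpha_1\ \alpha_2\ \alpha_3]\ne0$. Thus $0=\tr\big(Y(YQ+QY)\big)=2q_0\tr Y^2$, and $Y=0$.
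\end{proof}

\subsection{Shifts That Preserve the Rank Condition}

Call a real matrix $X$ \emph{admissible} if $M_j(\tau)+X$ is invertible for all $j$ and all $\tau\in[0,1]$. The next lemma confines admissible shifts to a layer of width $O(\delta)$ around the skew-symmetric matrices. It also shows that six nearly real roots determine the shift up to $O(\delta)$.

\begin{lemma}\label{lem:layer}
There are absolute constants $\beta\in(0,\frac1{10}]$ and $\rho,\delta_0\in(0,1]$, and real functions $\tau_j(W)$, defined for real skew-symmetric $W$ with $\|W\|\le\rho$, such that
\begin{equation}\label{eq:chart}
|\tau_j(W)-\tau_*|\le\beta/2,\qquad
\|W-W'\|\le C\max_j|\tau_j(W)-\tau_j(W')|,
\end{equation}
and the following holds for $0<\delta\le\delta_0$. Suppose that $X$ is joined to $0$ by a continuous path of admissible matrices of norm at most $\rho$. Write $X=W+Y$, with $W$ skew-symmetric and $Y$ symmetric. Then:
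\begin{enumerate}
\item[(i)] $\|Y\|\le C\delta$.
\item[(ii)] For each $j$, the polynomial $\det(M_j(\tau)+X)$ has a root in the complex disc $|\tau-\tau_*|\le\beta$, and every root in this disc satisfies $|\tau-\tau_j(W)|\le C\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We take $\beta$, $\rho$ and $\delta_0$ sufficiently small, in that order.

\emph{Reduction to $2\times2$ matrices.} In an orthonormal basis adapted to $\mathcal E_j\oplus\mathcal E_j^\perp$, the matrix $\Omega_j(\tau_*)$ has an invertible lower right block, and its other blocks vanish. Let $S_j(\tau,X,\delta)$ be the Schur complement of the lower right block of $M_j(\tau)+X$. Near $(\tau_*,0,0)$ it is holomorphic, real for real arguments, and singular exactly when $M_j(\tau)+X$ is singular. It vanishes at that point, with linear part
\begin{equation}\label{eq:linearpart}
\big[(\tau-\tau_*)\Omega_j'(\tau_*)+X+\delta\sigma_j(\tau_*)I\big]_j .
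\end{equation}
Write $S_j=g_j\mathbb J+H_j$, where $\mathbb J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$ and $H_j=H_j^\top$. Schur complementation preserves skew-symmetry, so $H_j(\tau,W,0)=0$ and $\det S_j(\tau,W,0)=g_j(\tau,W,0)^2$.

By~\eqref{eq:det}, $\det\Omega_j(\tau)$ has a zero of order exactly two at $\tau_*$. Hence $\partial_\tau g_j(\tau_*,0,0)\ne0$, and the implicit function theorem gives a real-analytic solution $\tau=\tau_j(X,\delta)\in(0,1)$ of $g_j=0$ near $\tau_*$. Put $\tau_j(W)=\tau_j(W,0)$. This is the point where $\Omega_j(\tau)+W$ is singular. For $W=\Omega(a,b)$, equations~\eqref{eq:det} and~\eqref{eq:crossing} give
\[
\tau_{(i,\pm)}(W)=\tau_*+\tfrac9{25}(\alpha_i^\top a\mp b_i)+O(\|W\|^2).
\]
The six linear forms on the right are independent. The inverse function theorem now yields~\eqref{eq:chart}.

\emph{Proof of (i).} Let $\bar H_j(X,\delta)=H_j(\tau_j(X,\delta),X,\delta)$. This function vanishes at every $(W,0)$. By~\eqref{eq:linearpart}, its linear part at the origin is $[Y]_j+\delta\sigma_j(\tau_*)I$. Integrating its derivative from $(W,0)$ to $(X,\delta)$ gives
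\begin{equation}\label{eq:Hbar}
\big\|\bar H_j(X,\delta)-[Y]_j-\delta\sigma_j(\tau_*)I\big\|\le C_1(\rho+\delta)(\|Y\|+\delta),
\end{equation}
where $C_1$ remains fixed as $\rho$ and $\delta_0$ decrease. Arrange that $C_1(\rho+\delta_0)\le\frac12\min\{c_0,1\}$.

By~\eqref{eq:crossing} and~\eqref{eq:Hbar}, we have $\varsigma_i\bar H_j(0,\delta)\succ0$. Along the admissible path, $\bar H_j$ equals $S_j$ at a real point of $[0,1]$, so it is nonsingular. It is also real, symmetric and continuous, and therefore $\varsigma_i\bar H_j(X,\delta)\succ0$ for all $j$. Evaluating on the vector from Lemma~\ref{lem:planes} gives
\[
0<-c_0\|Y\|+\delta+\tfrac12c_0\|Y\|+\tfrac12\delta .
\]
Thus $\|Y\|\le3\delta/c_0$.

\emph{Proof of (ii).} For small $\beta$ and $\rho$, the derivative $\partial_\tau g_j(\tau,W,0)$ differs from its value at $(\tau_*,0,0)$ by at most half the modulus of that value. Hence $|g_j(\tau,W,0)|\ge c|\tau-\tau_j(W)|$ on the disc. By (i), uniformly on the disc,
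\[
S_j(\tau,X,\delta)=g_j(\tau,W,0)\mathbb J+O(\delta).
\]
At a root we must have $|g_j(\tau,W,0)|\le C\delta$, which proves the estimate. On the boundary circle, $|g_j(\tau,W,0)|\ge c\beta/2$ and $\det S_j=g_j(\tau,W,0)^2+O(\delta)$. For small $\delta_0$, Rouch\'e's theorem provides a root inside the circle.
\end{proof}

\section{Linear Time-Invariant Control}
\label{sec:lti}

This section first bounds the order and cost of all LTI stabilizers of the preceding polytope. It then gives a design that attains both rates.

\subsection{Lower Bounds on Order and Cost}

We need two lemmas. The first is a half-plane form of the Schwarz lemmas in~\cite{nokrane,bharali}, with a proof included for completeness.

\begin{lemma}\label{lem:schwarz}
Let $Z$ be a holomorphic $4\times4$ matrix function on $\re s>0$ with no eigenvalue in $(-\infty,0]$. Let $s,s'>0$ and $\frac12\le s'/s\le2$. For every eigenvalue $\nu$ of $Z(s)$, there is an eigenvalue $\nu'$ of $Z(s')$ with
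$|\sqrt{\nu'}-\sqrt\nu|\le8\re\sqrt\nu$.
\end{lemma}

\begin{proof}
Put $a=\sqrt\nu$. The matrix $Z^{1/2}$ is holomorphic, with spectrum in the open right half-plane. Thus
\[
h=\det(Z^{1/2}-aI)/\det(Z^{1/2}+\bar aI)
\]
is holomorphic, $|h|<1$, and $h(s)=0$. The Schwarz lemma gives $|h(s')|\le|s'-s|/(s'+s)\le1/3<(4/5)^4$. Some eigenvalue $a'$ of $Z(s')^{1/2}$ therefore satisfies
\[
|a'-a|\le\tfrac45|a'+\bar a|\le\tfrac45\big(|a'-a|+2\re a\big),
\]
and the claim follows.
\end{proof}

The second lemma says that a rational function needs a high degree to move far in small steps.

\begin{lemma}\label{lem:loewner}
Let $g(s)=v_1^\top(sI-A)^{-1}v_2$ be real, with $A\in\R^{d\times d}$ Hurwitz. If $|g(2^{k+1})-g(2^k)|\le\eta$ for the integers $0\le k<\ell$, then $|g(2^\ell)-g(1)|\le24\,d\,\eta$.
\end{lemma}

\begin{proof}
For even $p$ and odd $q$ in $\{0,\dots,\ell\}$, form the scaled Loewner matrix
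\[
\mathbb L_{pq}=2^{(p+q)/2}\,\frac{g(2^p)-g(2^q)}{2^p-2^q}
=-2^{(p+q)/2}\,v_1^\top(2^pI-A)^{-1}(2^qI-A)^{-1}v_2 .
\]
The second expression shows that $\mathbb L$ has rank at most $d$. The first gives $|\mathbb L_{pq}|\le2\eta k2^{-k/2}$, where $k=|p-q|$. Since $\sum_{k\ \mathrm{odd}}k2^{-k/2}=3\sqrt2$, all absolute row and column sums are at most $12\sqrt2\,\eta$. So is $\|\mathbb L\|$.

Let $\Pi_{pq}=1$ if $|p-q|=1$, and $\Pi_{pq}=0$ otherwise. Then $\|\Pi\|\le2$, and the entries of $\mathbb L$ selected by $\Pi$ telescope:
\[
\sqrt2\,|g(2^\ell)-g(1)|=|\tr(\Pi^\top\mathbb L)|\le d\,\|\Pi\|\,\|\mathbb L\|\le24\sqrt2\,d\,\eta. \qedhere
\]
\end{proof}

Suppose that $m\ge4$, $N\ge6$ and $f\ge\|B_r^\dagger(I-A_r)\|$. For $\kappa\ge42$, put $\delta=42/\kappa$ and define the list $\mathcal S_\kappa$ by
\begin{equation}\label{eq:hard}
F_j=B_r^\dagger(I-A_r),\qquad \Lambda_j=\diag\big(\tfrac\kappa6M_j,\ I_{m-4}\big),
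\end{equation}
repeating a corner if $N>6$. Proposition~\ref{prop:rank} shows that $\mathcal S_\kappa\in\mathfrak S(\kappa)$. The matrix $A_p$ is known and independent of $\kappa$, and it satisfies $B_r^\dagger A_p=B_r^\dagger$.

\begin{theorem}\label{thm:lower}
Let $m\ge4$, $N\ge6$ and $f\ge\|B_r^\dagger(I-A_r)\|$. There are $c,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, every controller~\eqref{eq:lti} that stabilizes $\mathcal S_\kappa$ satisfies:
\begin{enumerate}
\item[(i)] $n_c\ge c\kappa$.
\item[(ii)] $J\ge e^{c\kappa}$.
\item[(iii)] $\|T_v\|_\infty\ge e^{c\kappa}$, where $T_v$ is the closed-loop transfer matrix from additive state measurement noise to $u$, for the barycentric plant.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Constraints imposed by stability.} Let $\Lambda_0=\diag(\frac\kappa6M_0,I)$, and let $\mathcal A$ be the closed-loop matrix for this gain. Define
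\[
\mathcal B=\begin{bmatrix}B_r\\0\end{bmatrix},\qquad
\mathcal C=[D_c\ \ C_c],\qquad
U(s)=-\mathcal C(sI-\mathcal A)^{-1}\mathcal B .
\]
For another gain $\Lambda$ in the polytope, the closed-loop matrix is $\mathcal A+\mathcal B(\Lambda-\Lambda_0)\mathcal C$. Both matrices are Hurwitz, so the ratio of their characteristic polynomials satisfies
\[
\det\big(I+(\Lambda-\Lambda_0)U(s)\big)\ne0,\qquad\re s\ge0 .
\]
The identity $B_r^\dagger A_p=B_r^\dagger$ gives $[B_r^\dagger\ \ 0](I-\mathcal A)=-\Lambda_0\mathcal C$. Multiplying on the right by $(I-\mathcal A)^{-1}\mathcal B$ gives $U(1)=\Lambda_0^{-1}$. Let $V$ be $\kappa/6$ times the upper left $4\times4$ block of $U$. Then
\begin{equation}\label{eq:V}
V(1)=M_0^{-1},\qquad V(\infty)=0,\qquad
\det\big(I+\tau(M_j-M_0)V(s)\big)\ne0
\end{equation}
for all $j$, all $\tau\in[0,1]$ and all $\re s\ge0$. The roots $\tau$ of this determinant correspond to the eigenvalues $\nu=1-1/\tau$ of
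\[
Z_j(s)=I+(M_j-M_0)V(s).
\]
Hence $Z_j(s)$ has no eigenvalue in $(-\infty,0]$, and Lemma~\ref{lem:schwarz} applies to it.

\emph{Step 2: An admissible path.} The set $\{(M_0+X)^{-1}:X\text{ real},\ \|X\|\le\rho\}$ is a compact neighborhood of $V(1)$ that does not contain $0$. Let $s_1>1$ be the first real point at which $V$ reaches its boundary. On $[1,s_1]$, the real matrix $X(s)=V(s)^{-1}-M_0$ is continuous, with
\[
X(1)=0,\qquad\|X(s)\|\le\rho,\qquad\|X(s_1)\|=\rho.
\]
It is admissible by~\eqref{eq:V}, because
\begin{equation}\label{eq:factor}
M_j(\tau)+X(s)=\big(I+\tau(M_j-M_0)V(s)\big)V(s)^{-1}.
\end{equation}
On this interval $\|V\|\le1$ and $\|V^{-1}\|\le7$, so
\begin{equation}\label{eq:bilip}
\|V(s)-V(s')\|\le\|X(s)-X(s')\|\le49\,\|V(s)-V(s')\|.
\end{equation}
For large $\kappa$, Lemma~\ref{lem:layer} applies to each $X(s)=W(s)+Y(s)$.

\emph{Step 3: The path moves slowly.} Take $s,s'\in[1,s_1]$ with $\frac12\le s'/s\le2$, and fix $j$. Lemma~\ref{lem:layer}(ii) gives a root $\tau$ of $\det(M_j(\tau)+X(s))$ within $C\delta$ of the real number $\tau_j(W(s))\in[\frac34,\frac{17}{20}]$. By~\eqref{eq:factor}, $\nu=1-1/\tau$ is an eigenvalue of $Z_j(s)$. It lies within $C\delta$ of $[-\frac13,-\frac3{17}]$, so $\re\sqrt\nu\le C\delta$.

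Lemma~\ref{lem:schwarz} gives an eigenvalue $\nu'$ of $Z_j(s')$ with $|\nu'-\nu|\le C\delta$. Then $\tau'=1/(1-\nu')$ is a root associated with $X(s')$, and $|\tau'-\tau|\le C\delta$. For small $\delta$ we have $|\tau'-\tau_*|\le\beta/2+C\delta\le\beta$. A second use of Lemma~\ref{lem:layer}(ii) shows that
\[
|\tau_j(W(s'))-\tau_j(W(s))|\le C\delta .
\]
This holds for all six indices. By~\eqref{eq:chart} and Lemma~\ref{lem:layer}(i), there is an absolute constant $C_2$ such that
\begin{equation}\label{eq:slow}
\|X(s')-X(s)\|\le C_2\delta .
\end{equation}

\emph{Step 4: Order.} Put $\ell=\lfloor\log_2s_1\rfloor$. By~\eqref{eq:slow}, $\|X(2^\ell)\|\ge\rho-C_2\delta\ge\rho/2$ for small $\delta$. By~\eqref{eq:bilip}, some entry $g$ of $V$ satisfies $|g(2^\ell)-g(1)|\ge\rho/392$. Its dyadic increments on $[1,2^\ell]$ are at most $C_2\delta$. Lemma~\ref{lem:loewner} gives
\[
\rho/392\le24(n+n_c)C_2\delta.
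\]
Since $\delta=42/\kappa$, this proves (i) for large $\kappa$.

\emph{Step 5: Cost and noise gain.} Summing~\eqref{eq:slow} gives $\rho\le(\ell+1)C_2\delta$. Together with $\|V(s_1)\|\ge1/7$, this yields
\begin{equation}\label{eq:bandwidth}
s_1\ge2^{\rho\kappa/(42C_2)-1},\qquad\|U(s_1)\|\ge\frac6{7\kappa}.
\end{equation}
For the barycentric plant and $x_{p0}=B_ry$, the Laplace transform of $u$ is $-U(s)y$. The Cauchy--Schwarz inequality gives $\|U(s_1)y\|\le\|u\|_2/\sqrt{2s_1}$. Therefore
\[
J\ge2s_1\|U(s_1)\|^2/\|B_r\|^2 .
\]
Finally, $-U$ is the transfer matrix to $u$ from a disturbance entering through $B_r$. Such a disturbance affects $u$ in the same way as measurement noise filtered by $(sI-A_p)^{-1}B_r$. Thus $-U(s)=T_v(s)(sI-A_p)^{-1}B_r$, and
\[
\|T_v\|_\infty\ge\|T_v(s_1)\|\ge(s_1-\|A_p\|)\,\|U(s_1)\|/\|B_r\|.
\]
Now~\eqref{eq:bandwidth} proves (ii) and (iii) for large $\kappa$.
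\end{proof}

Parts (i) and (iii) do not depend on how the controller is initialized. Part (i) also has a consequence for matrices alone.

\begin{corollary}\label{cor:static}
For small $\delta>0$, the convex hull of~\eqref{eq:corners} consists of invertible matrices, yet no real matrix $S$ makes $-MS$ Hurwitz for every $M$ in it.
\end{corollary}

\begin{proof}
Take $n=m=4$, $A_r=-I$ and $B_r=I$, so that the plant is $\dot x_p=x_p+\frac\kappa6Mu$. If $S$ existed, then by compactness $u=-kSx_p$ would stabilize $\mathcal S_\kappa$ for large $k$. This controller has order zero, contrary to Theorem~\ref{thm:lower}(i).
\end{proof}

In particular, these polytopes violate the usual hypothesis of direct multivariable adaptive control~\cite{tao} that one known matrix $S_p$ makes $\Lambda(w)^{-1}S_p$ symmetric positive definite for all candidate plants.

\begin{remark}\label{rem:two}
Theorem~\ref{thm:lower}(i) has no analogue for $m\le2$. For $m=2$, separating the convex set of first columns of $\Lambda(w)$ from the origin gives a unit vector $y$ with $y^\top\Lambda(w)[1\ 0]^\top\ge1$. Let $S$ have rows $y^\top$ and $y_\perp^\top/(2\kappa)$, where the unit vector $y_\perp\perp y$ is oriented so that $\det(\Lambda(w)S)>0$. Then $\tr(\Lambda(w)S)\ge1/2$, so every $-\Lambda(w)S$ is Hurwitz. For $m=1$, take $S=\pm1$.

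Let $A_r^\top P+PA_r=-I$ and $H=(B_r^\top PB_r)^{-1}B_r^\top P$. The output $Hx_p$ has high-frequency gain $\Lambda(w)$, and $x_p^\top Px_p$ is a strict Lyapunov function for its zero dynamics. By the standard high-gain argument, $u=-kSHx_p$ stabilizes the polytope for large $k$. \demo
\end{remark}

\subsection{A Design That Attains Both Rates}

We average disturbance observers (see~\cite{shim}) with geometrically spaced bandwidths. Such spacing is familiar from rational approximations of fractional-order elements~\cite{oustaloup}. Here it keeps the averaged filter close to the real interval $[0,1]$, where the rank condition applies.

Let $\mathcal S\in\mathfrak S(\kappa)$, and let $\Lambda_0$ be any input gain in its polytope. With $G_r(s)=(sI-A_r)^{-1}B_r$, put
\[
k=\lceil16\kappa\rceil,\qquad\omega_0=1+4\kappa f\|sG_r(s)\|_\infty,\qquad\omega_l=2^l\omega_0\quad(0\le l<k).
\]
The controller has states $\xi_l\in\R^m$ and is given by
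\begin{equation}\label{eq:dob}
d_l=\xi_l+\omega_lB_r^\dagger x_p,\qquad
\dot\xi_l=-\omega_l\big(d_l+B_r^\dagger A_rx_p+\Lambda_0u\big),\qquad
u=-\frac1k\Lambda_0^{-1}\sum_{l=0}^{k-1}d_l .
\end{equation}

\begin{theorem}\label{thm:upper}
For any $m$, any $\kappa\ge1$ and any $\mathcal S\in\mathfrak S(\kappa)$, the controller~\eqref{eq:dob} stabilizes $\mathcal S$. It has order $m\lceil16\kappa\rceil$ and cost $J\le e^{C\kappa}$.
\end{theorem}

\begin{proof}
Write $F=F(w)$ and $\Lambda=\Lambda(w)$, and define
\[
q(s)=\frac1k\sum_l\frac{\omega_l}{s+\omega_l},\qquad D(s)=(1-q(s))\Lambda_0+q(s)\Lambda .
\]
For $\re s\ge0$ we have $|q|\le1$, $\re q\in[0,1]$ and $|1-q|\le|s|/\omega_0$. The value of $q$ is real for real $s$. If $y=|\im s|>0$, then summing two geometric series gives
\[
|\im q(s)|\le\frac1k\sum_l\min\Big\{\frac{\omega_l}y,\frac y{\omega_l}\Big\}\le\frac4k .
\]
Thus $D(s)$ is within $8\kappa/k\le1/2$ of a convex combination of $\Lambda_0$ and $\Lambda$. Assumption~\ref{as:rank} gives $\|D(s)^{-1}\|\le2$.

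Equations~\eqref{eq:matched} and~\eqref{eq:dob} imply $\dot d_l=\omega_l(Fx_p+(\Lambda-\Lambda_0)u-d_l)$. The initial value is $d_l(0)=\omega_ly_0$, where $y_0=B_r^\dagger x_{p0}$. The Laplace transforms $\tilde x,\tilde u$ of $x_p,u$ therefore satisfy
\begin{align}
\tilde u&=-qD^{-1}(F\tilde x+y_0),\label{eq:ut}\\
\tilde x&=(1-q)G_r\Lambda_0D^{-1}F\tilde x+(sI-A_r)^{-1}x_{p0}-qG_r\Lambda D^{-1}y_0.\label{eq:xt}
\end{align}
By the choice of $\omega_0$, the coefficient of $\tilde x$ on the right of~\eqref{eq:xt} has norm at most $1/2$ for $\re s\ge0$.

An eigenvector of the closed loop with eigenvalue $s$, $\re s\ge0$, satisfies~\eqref{eq:ut}--\eqref{eq:xt} without the initial terms. Its components $x_p$ and $u$ must vanish, and then so must all $d_l$ and $\xi_l$. No such eigenvector exists, which proves stability.

Parseval's identity applied to~\eqref{eq:xt} gives $\|x_p\|_2\le C\kappa$. The $\mathcal H_2$ norm of $q$ is at most $\sqrt{\omega_{k-1}/2}$, so~\eqref{eq:ut} gives $\|u\|_2\le C(\kappa+\sqrt{\omega_{k-1}})$. Hence $J\le C(\kappa^2+2^k\omega_0)\le e^{C\kappa}$.
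\end{proof}

\section{Multiple Model Reference Adaptive Control}
\label{sec:mmrac}

We now show that blending handles the whole class with a fixed number of states and a bounded cost.

\subsection{Controller Design}

Let $\psi=[x_p^\top\ u^\top]^\top$ and $\Phi=[\phi_1^\top\ \phi_2^\top]^\top$, with $\phi_1\in\R^n$. For gains $\lambda,\gamma>0$, the identifier is
\begin{equation}\label{eq:identifier}
\begin{gathered}
\dot\Phi=\lambda(\psi-\Phi),\qquad\Phi(0)=0,\qquad z=\lambda(x_p-\phi_1),\qquad m_s^2=1+\|\Phi\|^2,\\
E=[\Theta_1\Phi\ \cdots\ \Theta_N\Phi],\qquad\varepsilon=z-E\hat w,\qquad
\dot{\hat w}=\proj_{\hat w}\big(\gamma E^\top\varepsilon/m_s^2\big).
\end{gathered}
\end{equation}
Here $\hat w(0)\in\Sigma_N$ is arbitrary, and $\proj_{\hat w}$ is the Euclidean projection onto the tangent cone of $\Sigma_N$ at $\hat w$. The control law is
\begin{equation}\label{eq:control}
u=B(\hat w)^\dagger\sum_{i=1}^N\hat w_iB_i(K_ix_p+L_ir)=\Lambda(\hat w)^{-1}\big(r-F(\hat w)x_p\big).
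\end{equation}
The controller has $n+m+N-1$ independent states.

This is the scheme of~\cite{lovi}, with filters scaled to unit DC gain, and with one change. The law in~\cite{lovi} divides both the regressor and the error by $m_s^2$. With its parameters set to $\alpha=\lambda^2$ and $\Gamma_{il}=\gamma\lambda^2(I_{il}-1/N)$, it becomes~\eqref{eq:identifier} with $m_s^4$ in the denominator. We use the usual denominator $m_s^2$~\cite{ioannou} in order to obtain a global result. Remark~\ref{rem:original} covers the original law.

\subsection{Stability Analysis and Comparison}

\begin{theorem}\label{thm:blend}
There is $\gamma_0\ge1$, depending only on $(A_r,B_r,f,N)$, with the following property. Let $\mathcal S\in\mathfrak S(\kappa)$, $\gamma\ge\gamma_0$ and $\lambda\ge\gamma\kappa^2$. Then the controller~\eqref{eq:identifier}--\eqref{eq:control} guarantees that:
\begin{enumerate}
\item[(i)] For every plant in the polytope, all initial states of~\eqref{eq:plant} and~\eqref{eq:ref}, and every bounded piecewise continuous $r$, all signals are bounded and $x_p(t)-x_r(t)\to0$.
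\item[(ii)] $J\le C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assumption~\ref{as:rank} and~\eqref{eq:control} give
\begin{equation}\label{eq:basic}
\|u\|\le f\|x_p\|+\|r\|,\qquad\Theta(\hat w)\psi=A_rx_p+B_rr,\qquad\|E\|\le C\kappa\|\Phi\|.
\end{equation}
The closed loop is a projected dynamical system with a locally Lipschitz vector field, so it has a unique absolutely continuous local solution~\cite{dupuis}. By~\eqref{eq:basic}, the equations for $x_p$ and $\Phi$ have linear growth, and the solution is global. For $g\in\R^N$, the projection satisfies $\|\proj_{\hat w}g\|\le\|g\|$ and $(\hat w-w)^\top\proj_{\hat w}g\le(\hat w-w)^\top g$.

Since $\dot z=\lambda(\dot x_p-z)$, the signal $e_z=z-\Theta_p\Phi$ equals $\lambda e^{-\lambda t}x_{p0}$. Also, $\varepsilon=e_z-E(\hat w-w)$. The function $V_1=\|\hat w-w\|^2/(2\gamma)$ is at most $1/\gamma$, and
\[
\dot V_1\le\frac{(e_z-\varepsilon)^\top\varepsilon}{m_s^2}\le\frac{\|e_z\|^2-\|\varepsilon\|^2}{2m_s^2}.
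\]
Put $t_0=\lambda^{-1}\ln\big(\lambda(1+\|x_{p0}\|)\big)$. For $t\ge t_0$ we have $\|e_z(t)\|\le e^{-\lambda(t-t_0)}$. Consequently,
\[
\int_{t_0}^\infty\frac{\|\varepsilon\|^2}{m_s^2}\,\mathrm dt\le\frac2\gamma+\frac1{2\lambda}\le\frac3\gamma .
\]
For $T\ge t_0$, let $\mu_T=1+\sup_{[0,T]}\|x_p\|+\sup_{[0,\infty)}\|r\|$. The filter has peak gain one, so $m_s\le C\mu_T$ on $[0,T]$. It follows that
\begin{equation}\label{eq:eps}
\|\varepsilon\|_{\mathcal L_2[t_0,T]}\le C\gamma^{-1/2}\mu_T,\qquad
\lambda^{-1}\sup_{[t_0,T]}\|\varepsilon\|\le C\kappa\lambda^{-1}\mu_T\le C\gamma^{-1}\mu_T .
\end{equation}

Let $e=x_p-x_r$ and $\eta=e-\varepsilon/\lambda$. Differentiation and~\eqref{eq:basic} give
\[
\dot e=A_re+\big(\dot x_p-\Theta(\hat w)\psi\big),\qquad
\dot\varepsilon=\lambda\big(\dot x_p-\Theta(\hat w)\psi\big)-\lambda\varepsilon-E\dot{\hat w}.
\]
Therefore
\[
\dot\eta=A_r\eta+(I+\lambda^{-1}A_r)\varepsilon+\lambda^{-1}E\dot{\hat w}.
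\]
We have $\|E\dot{\hat w}\|\le C\gamma\kappa^2\|\varepsilon\|\le C\lambda\|\varepsilon\|$, so the input of this stable system has norm at most $C\|\varepsilon\|$. Using~\eqref{eq:eps} and $e=\eta+\varepsilon/\lambda$, we obtain
\begin{equation}\label{eq:small}
\sup_{[t_0,T]}\|e\|+\|e\|_{\mathcal L_2[t_0,T]}\le C\|e(t_0)\|+C_3\gamma^{-1/2}\mu_T ,
\end{equation}
where $C_3$ depends only on $(A_r,B_r,f,N)$.

Choose $\gamma_0=\max\{1,4C_3^2\}$. Since $\mu_T\le\mu_{t_0}+\sup\|x_r\|+\sup_{[t_0,T]}\|e\|$, inequality~\eqref{eq:small} implies
\begin{equation}\label{eq:mu}
\mu_T\le C\big(\mu_{t_0}+\sup\|x_r\|\big)\qquad\text{for all }T\ge t_0 .
\end{equation}
Thus all signals are bounded, including $\dot e$, and $e\in\mathcal L_2$. Barbalat's lemma gives $e(t)\to0$, proving (i).

For (ii), take $r=0$, $x_r=0$ and $\|x_{p0}\|\le1$. Then $\|\dot x_p\|\le C\kappa\|x_p\|$ and $\kappa t_0\le\ln(2\lambda)/\sqrt\lambda\le2$. Hence $t_0\le2$ and $\mu_{t_0}\le C$. Now~\eqref{eq:small} and~\eqref{eq:mu} give $\|x_p\|_2\le C$, and~\eqref{eq:basic} gives $\|u\|_2\le f\|x_p\|_2$.
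\end{proof}

\begin{remark}\label{rem:original}
Part (ii) also holds with the denominator $m_s^4$ of~\cite{lovi}. The same proof gives~\eqref{eq:small} with $\mu_T^2$ in place of $\mu_T$. For the data in~\eqref{eq:cost}, it follows that $\mu_{t_0}\le C_4$ and $\mu_T\le C_4+C_4\gamma^{-1/2}\mu_T^2$, with $C_4$ independent of $\kappa$. If $\gamma>16C_4^4$, the continuous function $\mu_T$ cannot reach $2C_4$. The bound on $J$ follows as before. \demo
\end{remark}

We can now answer the question posed in the introduction. Let $n_{\rm LTI}(\mathcal S)$ be the least order, and $J_{\rm LTI}(\mathcal S)$ the infimal cost, among all controllers~\eqref{eq:lti} that stabilize $\mathcal S$.

\begin{theorem}\label{thm:main}
Fix a Hurwitz $A_r$, a matrix $B_r$ of full column rank $m\ge4$, an integer $N\ge6$, and $f\ge\|B_r^\dagger(I-A_r)\|$. For all sufficiently large $\kappa$,
\[
c\kappa\le\sup_{\mathcal S\in\mathfrak S(\kappa)}n_{\rm LTI}(\mathcal S)\le m\lceil16\kappa\rceil,\qquad
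e^{c\kappa}\le\sup_{\mathcal S\in\mathfrak S(\kappa)}J_{\rm LTI}(\mathcal S)\le e^{C\kappa}.
\]
For every $\mathcal S\in\mathfrak S(\kappa)$, the blending controller~\eqref{eq:identifier}--\eqref{eq:control} with $\gamma=\gamma_0$ and $\lambda=\gamma_0\kappa^2$ has order $n+m+N-1$ and cost at most $C$.
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}, the upper bounds are Theorem~\ref{thm:upper}, and the last statement is Theorem~\ref{thm:blend}(ii).
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

The matching and rank conditions that make blending possible also guarantee a fixed LTI stabilizer. With four or more inputs, however, six corner models can force that stabilizer to have order linear in $\kappa$ and cost exponential in $\kappa$, and these are the exact worst-case rates. Blending avoids both penalties with a filter bandwidth quadratic in $\kappa$.

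The comparison is asymptotic, and we have not computed the constants $c$ and $\kappa_0$. The lower bounds concern a single LTI controller, so they do not rank blending against switching, periodic or other nonlinear designs. The guarantee for blending assumes noise-free measurements. Static feedback suffices for stabilization when $m\le2$, but we do not know whether the gap occurs with three inputs or with fewer than six corners.

\end{document}
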